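\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\vp}{\varepsilon}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\fk}[1]{\mathfrak{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Alt}{Alt}

\begin{document}

\title{On the Sidon constants of subGaussian\\ and randomly Sidon systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pisier proved that a uniformly bounded orthonormal system is $\otimes^2$-Sidon if it is $C$-subGaussian, and $\otimes^4$-Sidon if it is randomly Sidon with constant $R$. He also proved that an irreducible representation of a compact group is Sidon if its character has $\psi_2$-norm at most $C$. For a fixed uniform bound, his proofs give constants of order $C^2\log C$, $R^2\log R$ and $C^2\log C$. We study how far these can be lowered. We show that the second is optimal, and that for systems bounded by $1+1/k$ it remains optimal for the $k$-th tensor power, for all $k\ge4$. The first cannot be lowered beyond $C^2\sqrt{\log C}$, so a logarithmic factor is needed there too, although we do not determine its exponent. In the third case the logarithm can be removed, and the optimal order is exactly $C^2$. This last result uses the classification of finite simple groups.
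\end{abstract}

The theorems of Drury \cite{Dr}, Rider \cite{Ri} and Pisier \cite{P78} on Sidon sets of characters share one step. One builds a measure whose Fourier coefficients are only approximately the desired ones, and then absorbs the error. By a lemma of M\'ela \cite{Me}, reducing the error to $\delta$ costs a factor of order $\log(1/\delta)$, and a logarithm therefore appears in the final Sidon constant. Bourgain and Lewko \cite{BL} extended part of the theory to uniformly bounded orthonormal systems. Pisier \cite{Pi} sharpened their results by a version of the same step, with the same logarithm. In this paper we ask whether that logarithm belongs to the theorems or only to their proofs. The answer depends on the theorem.

Let $(T,\mu)$ be a probability space, and let $\|f\|_{\psi_2}=\inf\{t>0\mid \int\exp|f/t|^2d\mu\le e\}$. A system $(\varphi_n)$ is \emph{$C$-subGaussian} if
$$\Big\|\sum y_n\varphi_n\Big\|_{\psi_2}\le C\Big(\sum|y_n|^2\Big)^{1/2}$$
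for all finitely supported scalar sequences. It is \emph{randomly Sidon with constant $R$} if
$$\sum|a_n|\le R\,\E\Big\|\sum g_na_n\varphi_n\Big\|_\infty,$$
where the $g_n$ are independent standard complex Gaussian variables. Its \emph{$\otimes^k$-Sidon constant} $S_k(\varphi)$ is the least $\alpha$ for which
$$\sum|a_n|\le\alpha\Big\|\sum a_n\varphi_n(t_1)\cdots\varphi_n(t_k)\Big\|_{L_\infty(T^k)}.$$
For an irreducible unitary representation $\pi$ of dimension $d$ of a compact group, the \emph{Sidon constant} $S(\pi)$ is the least $\alpha$ for which
$$\tr|a|\le\alpha\sup\nolimits_t|\tr(a\pi(t))|\qquad(a\in M_d).$$
We write $X\lesssim Y$ when $X\le AY$ for a numerical constant $A$.

Keeping track of the constants in \cite{Pi} gives three bounds. Let $(\varphi_n)$ be orthonormal, with $\|\varphi_n\|_\infty\le C'$. If it is $C$-subGaussian, then
\begin{equation}\label{U1}
S_2(\varphi)\lesssim C^2\log(2CC').
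\end{equation}
This is \cite[Th.~1.1]{Pi}, with the constant supplied by Th.~1.7, Cor.~1.12 and Rem.~1.16 and 1.18 there. If it is randomly Sidon with constant $R$, then
\begin{equation}\label{U2}
S_4(\varphi)\lesssim (RC')^2\log(2RC'),\qquad S_{k+1}(\varphi)\le C'S_k(\varphi).
\end{equation}
This is \cite[Th.~2.7]{Pi}, using also Prop.~2.3 and Rem.~1.17 and 2.5. Lastly, if the character of $\pi$ has $\psi_2$-norm at most $C$, the proof of \cite[Th.~6.1]{Pi} gives
\begin{equation}\label{U3}
S(\pi)\lesssim C^2\log(2C).
\end{equation}

The known examples concern the number of factors. Bourgain and Lewko \cite{BL} showed that $S_1$ admits no bound in terms of $C$ and $C'$. Pisier \cite{P18} then showed that $S_1$ can be of order $\sqrt n$ for $n$ functions, with $C$ and $C'$ bounded. As for the dependence on $C$ and $R$, the address function of Boolean analysis (see e.g.\ \cite{Sa}) shows that the square is needed in \eqref{U1} and \eqref{U2}; we recall this in Remark \ref{open}. We know of no earlier lower bound exceeding the square, and of no improvement of \eqref{U1}--\eqref{U3} in the dependence on $C$ or $R$.

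In \S\ref{s1} we construct $C$-subGaussian orthonormal systems, bounded by $12$, with
$$S_2\gtrsim C^2\sqrt{\log C}$$
(Theorem \ref{A}), and we give a similar example for random matrices. Thus \eqref{U1} is false without a logarithmic factor. A gap of $\sqrt{\log C}$ remains between this example and \eqref{U1}, and we have not been able to close it. The example combines the address function with the familiar gap of $\sqrt{\log n}$ between Gaussian and Bernoulli averages in $\ell_\infty^n$.

In \S\ref{s2} we show that \eqref{U2} is optimal. For every $k\ge2$ and all large $R$, there is an orthonormal system, bounded by $1+1/k$ and randomly Sidon with constant $R$, such that
$$S_k\gtrsim R^2\log R$$
(Theorem \ref{B}). For $k\ge4$ this matches the upper bound. The starting point is a bounded function on the discrete cube with a large linear part, an idea found in \cite{Me} and in Bourgain's lower bound for the $K$-convexity constant \cite{Bo}.

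In \S\S\ref{s3}--\ref{s5} we show that the logarithm in \eqref{U3} is superfluous. The optimal bound is
$$S(\pi)\lesssim C^2$$
(Theorem \ref{C}). By the matrix example of \S\ref{s1}, no argument that applies to all bounded subGaussian random matrices with orthonormal entries can prove this, and ours uses the structure of compact linear groups. The closest earlier work is that of Breuillard and Pisier \cite{BP}. They used Jordan's theorem, in the form obtained from the classification of finite simple groups (see \cite{Co}), to estimate the metric entropy and the characters of amenable linear groups. We follow the reduction to primitive groups that is usual for Jordan's theorem, and show that each source of entropy also enlarges the convex hull of the group.

\section{SubGaussian systems}\label{s1}

\begin{thm}\label{A}
There is a numerical constant $C_0$ such that for any $C\ge C_0$ there is a finite, real valued, $C$-subGaussian orthonormal system $(\varphi_n)$ with $\|\varphi_n\|_\infty\le12$ and
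$$S_2(\varphi)\gtrsim C^2\sqrt{\log C}.$$
\end{thm}

When $n$ is a power of $2$, let $H_n$ be the Walsh matrix of order $n$. It is symmetric, its entries are $\pm1$, and $H_n^2=nI$. We write $|\cdot|$ for the Euclidean norm. A real random vector is \emph{isotropic} if it has mean zero and its covariance is the identity.

\begin{lem}\label{flat}
Let $\ell$ be a power of $2$. There is an isotropic random vector $f$ in $\R^\ell$ such that
$$\|f\|_\infty\le12,\qquad\|H_\ell f\|_\infty\le12\sqrt\ell,\qquad\E e^{\langle y,f\rangle}\le e^{18|y|^2}\quad(y\in\R^\ell).$$
\end{lem}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\R^\ell$, and let $f_0$ have law $\gamma$ conditioned on the symmetric convex set
$$D=\{x\mid \|x\|_\infty\le2,\ \|H_\ell x\|_\infty\le2\sqrt\ell\}.$$
By Anderson's inequality \cite{An},
$$\E e^{\langle y,f_0\rangle}=e^{|y|^2/2}\,\gamma(D-y)/\gamma(D)\le e^{|y|^2/2}.$$
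Index the coordinates by the group $\Z_2^{\log_2\ell}$. Then $D$ is invariant under translation of the index and under multiplication by a character. Hence the covariance of $f_0$ is $\sigma^2I$ for some $\sigma$.

The set $D$ is an intersection of $2\ell$ symmetric slabs, each of measure at least $0.95$. So $\gamma(D)\ge0.9^\ell$ by \v Sid\'ak's inequality \cite{Si}. Markov's inequality and the volume of the Euclidean ball give
$$\tfrac12\,0.9^\ell\le\gamma\{|x|^2\le2\sigma^2\ell\}\le(2e\sigma^2)^{\ell/2}.$$
Thus $\sigma\ge1/6$, and $f=f_0/\sigma$ has the required properties.
\end{proof}

The next lemma provides two subGaussian vectors whose inner product is \emph{always} of the order of its typical value, or smaller.

\begin{lem}\label{uv}
Let $q\ge4$ be a power of $2$, let $\ell$ be the largest power of $2$ with $\ell\le\log q$, and let $N=q^2\ell$. There are isotropic random vectors $u,v$ in $\R^N$, with $\|u\|_\infty\le12$ and $\|v\|_\infty=1$, such that
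\begin{equation}\label{mgf}
\E e^{\langle y,u\rangle}\le e^{18q|y|^2},\qquad \E e^{\langle y,v\rangle}\le e^{4q|y|^2}\qquad(y\in\R^N),
\end{equation}
and $|\langle u,v\rangle|\le12\sqrt N$ for every value of $u$ and every value of $v$.
\end{lem}

\begin{proof}
Index the coordinates by $(s,j,t)\in[q]\times[q]\times[\ell]$. Choose the following independently: $a$ uniform in $[q]$; copies $f_1,\dots,f_q$ of the vector in Lemma \ref{flat}; a uniform permutation $\sigma$ of $[q]$; uniform signs $\vp_1,\dots,\vp_q$; and $b_1,\dots,b_q$ uniform in $[\ell]$. Put
$$u(s,j,t)=H_q(s,a)f_j(t),\qquad v(s,j,t)=\vp_jH_q(s,\sigma(j))H_\ell(t,b_j).$$
Both vectors are isotropic, because Walsh matrices have orthogonal rows. In $\langle u,v\rangle$, the sum over $s$ vanishes unless $\sigma(j)=a$. For that single value of $j$ we get
$$\langle u,v\rangle=q\,\vp_j(H_\ell f_j)(b_j),$$
which is at most $12q\sqrt\ell$ in modulus.

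For fixed $a$, the variable $\langle y,u\rangle$ is a linear form in $(f_1,\dots,f_q)$ whose coefficient vector has norm at most $\sqrt q\,|y|$. This gives the first bound in \eqref{mgf}.

For the second we use that, for $M\ge2$ and $c\in\R^M$,
\begin{equation}\label{cosh}
M^{-1}\sum\nolimits_i\cosh c_i\le1+M^{-1}(\cosh|c|-1)\le\exp(2|c|^2/\log M).
\end{equation}
The first inequality follows from the power series. If $|c|\le\frac12\log M$, the middle term is at most $1+|c|^2/(2\sqrt M)$. Otherwise it is at most $e^{|c|}$. Either way the second inequality follows.

Let $c_j(i,b)=\sum_{s,t}y(s,j,t)H_q(s,i)H_\ell(t,b)$, so that $\sum_j|c_j|^2=q\ell|y|^2$. With $h_j(i)=\ell^{-1}\sum_b\cosh c_j(i,b)$ we have
$$\E e^{\langle y,v\rangle}=\E\prod_jh_j(\sigma(j))\le\prod_j\Big(\frac1q\sum_ih_j(i)^2\Big)^{1/2}.$$
This is the inequality of Carlen, Lieb and Loss for permanents \cite{CLL}, valid for any nonnegative functions $h_j$. Now $h_j(i)^2\le\ell^{-1}\sum_b\cosh2c_j(i,b)$. By \eqref{cosh} with $M=q\ell$, the product is at most $\exp(4q\ell|y|^2/\log(q\ell))\le e^{4q|y|^2}$.
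\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
We define $2N$ functions $\varphi_{i,+},\varphi_{i,-}$ $(1\le i\le N)$ on the disjoint union of two probability spaces, each given mass $1/2$. On the first, $\varphi_{i,\pm}=u_i$. On the second, $\varphi_{i,\pm}=\pm v_i$. They are orthonormal and bounded by $12$. By \eqref{mgf}, for real coefficients,
$$\E\exp\sum y_{i,\pm}\varphi_{i,\pm}\le e^{36q|y|^2}.$$
So the system is $A\sqrt q$-subGaussian for a numerical constant $A$; complex coefficients are split into real and imaginary parts. Consider
$$\sum\nolimits_i\big(\varphi_{i,+}(t_1)\varphi_{i,+}(t_2)-\varphi_{i,-}(t_1)\varphi_{i,-}(t_2)\big).$$
This vanishes when $t_1$ and $t_2$ lie in the same part, and equals $2\langle u,v\rangle$ otherwise. Hence
$$S_2(\varphi)\ge\frac{2N}{24\sqrt N}\gtrsim q\sqrt{\log q}.$$
It remains to take for $q$ the largest power of $2$ with $A\sqrt q\le C$.
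\end{proof}

The same vectors give a lower bound in the matrix inequality \cite[(0.6)]{Pi}.

\begin{cor}\label{mat}
For all large $C$ there are $d$ and a random $d\times d$ matrix $\varphi$, whose entries form a $C$-subGaussian orthonormal system, such that $\|d^{-1/2}\varphi\|\le15$ and, for some $a\ne0$ in $M_d$,
$$\tr|a|\gtrsim C^2\sqrt{\log C}\ \sup\nolimits_{t_1,t_2}|\tr(d^{-1}\varphi(t_1)\varphi(t_2)a)|.$$
\end{cor}

\begin{proof}
Let $d=N+1$ and
$$\varphi=\begin{pmatrix}\vp&u^T\\ v&\sqrt N\,w\end{pmatrix},$$
where $\vp$ is a uniform sign, $w$ is Haar distributed in $U(N)$, and the four blocks are independent. The entries of $\sqrt N w$ are subGaussian with a numerical constant (see \cite[\S3]{Pi}). So the entries of $\varphi$ are orthonormal and $A\sqrt q$-subGaussian, and $\|\varphi\|\le1+14\sqrt N$. For $a=e_{11}$ the supremum is at most $(1+12\sqrt N)/d\le13/\sqrt N$. Choose $q$ as before.
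\end{proof}

\section{Randomly Sidon systems}\label{s2}

By \eqref{U2}, an orthonormal system that is bounded by $1+1/k$ and randomly Sidon with constant $R\ge2$ satisfies $S_k\lesssim R^2\log R$, uniformly in $k\ge4$. This order is attained.

\begin{thm}\label{B}
For any $k\ge2$ and $R\ge6000$ there is a finite, real valued orthonormal system $(\varphi_n)$, randomly Sidon with constant $R$, such that $\|\varphi_n\|_\infty\le1+1/k$ and
$$S_k(\varphi)\gtrsim R^2\log R.$$
The implied constant does not depend on $k$.
\end{thm}

\begin{proof}
Let $r=R/6$ and $\delta=r^{-3}$. Let $D$ be the largest odd integer with $10^D\le r$, so that $D\ge3$ and $D\gtrsim\log R$. The integer $N$ will be large in terms of $r$. Let $\cl S$ be the family of subsets $S\subset[N]$ with $1\le|S|\le D$, and let $w_S(\vp)=\prod_{i\in S}\vp_i$ on the group $\{-1,1\}^N$.

\medskip\noindent\emph{Step 1: a small subgroup.}
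Let $j$ be the least integer with $2^j>(N+1)^{2D}$. A nontrivial character is trivial on the subgroup generated by $j$ independent uniform elements with probability $2^{-j}$. Hence there is a subgroup $H$, with $|H|\le2(N+1)^{2D}$, on which the characters $w_S$ $(S\in\cl S)$ remain distinct. By Hoeffding's inequality, for large $N$ the set
$$\Omega_0=\Big\{\vp\ \Big|\ \big|\sum\vp_ih_i\big|\le\delta N\text{ for all }h\in H\Big\}$$
has measure at least $1-2|H|e^{-\delta^2N/2}\ge1/2$. Fix $\theta\in\Omega_0$, and put $\Omega=\theta\Omega_0$ and $\rho(\vp)=N^{-1}\sum\theta_i\vp_i$. Then
\begin{equation}\label{Om}
H\subset\Omega,\qquad \Omega H=\Omega,\qquad|\rho|\le\delta\ \text{ on }\Omega.
\end{equation}

\medskip\noindent\emph{Step 2: a bounded function with a large linear part.}
Let $T_D$ be the Chebyshev polynomial, and put
$$P=T_D(\rho)=\sum\nolimits_{S\in\cl S}p_Sw_S.$$
There is no constant term, since $T_D$ is odd. We have $|P|\le1$. The moduli of the coefficients of $T_D$ sum to at most $3^D$, so $\sum|p_S|\le3^D$.

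Write $P=P_1+P_2$, where $P_1$ collects the terms with $|S|=1$. By symmetry $P_1=\kappa\rho$, with $\kappa=N\,\E[\rho T_D(\rho)]$. Since $\E\rho^2=1/N$ and the higher even moments are $O(N^{-2})$, the number $\kappa$ tends to $T_D'(0)=\pm D$ as $N\to\infty$. We may thus assume $D/2\le|\kappa|\le2D$. Using also $|T_D(x)|\le D^2|x|$ on $[-1,1]$, we find
\begin{equation}\label{PP}
\begin{aligned}
&|P_1|\le2D,&&|P_2|\le3D&&\text{everywhere},\\
&|P_1|\le2D\delta,&&|P_2|\le2D^2\delta&&\text{on }\Omega.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 3: the system.}
Let $T$ be the disjoint union of a copy of $H$, a copy of $\Omega$, and the cube $Y$ with one coordinate $\eta_S=\pm1$ for each $S\in\cl S$ with $|S|\ge2$. Each part carries a uniform measure. The part $H$ has mass $(1+1/k)^{-2}$, and the other two share the remaining mass equally. Define $f_S$ on $T$ by the table
$$\begin{array}{c|ccc}
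&H&\Omega&Y\\ \hline
|S|=1&w_S&w_S/r&0\\
|S|\ge2&w_S&w_S/D&\eta_S/r
\end{array}$$
These functions are orthogonal on each part; on $\Omega$ this holds because $\Omega$ is a union of cosets of $H$. Moreover $|f_S|\le1$ and $(1+1/k)^{-1}\le\|f_S\|_2\le1$. So the functions $\varphi_S=f_S/\|f_S\|_2$ are orthonormal and bounded by $1+1/k$.

\medskip\noindent\emph{Step 4: it is randomly Sidon.}
Given scalars $b_S$, let $E=\E\|\sum g_Sb_Sf_S\|_\infty$. Recall that $\E|\Re(g_Sb_S)|=\pi^{-1/2}|b_S|$. Restricting to $Y$ gives
$$rE\ge\pi^{-1/2}\sum\nolimits_{|S|\ge2}|b_S|.$$
Now restrict to $\Omega$, and remove the terms with $|S|\ge2$ by Jensen's inequality. The signs of the $N$ variables $\Re(g_Sb_S)$ with $|S|=1$ are uniform and independent of their moduli (use an independent sign if $b_S=0$). The vector of these signs lies in $\Omega$ with probability at least $1/2$. Therefore
$$rE\ge\tfrac12\pi^{-1/2}\sum\nolimits_{|S|=1}|b_S|.$$
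Together these give $\sum|b_S|\le3\sqrt\pi\,rE\le RE$. Since $\|f_S\|_2\le1$, the system $(\varphi_S)$ is also randomly Sidon with constant $R$.

\medskip\noindent\emph{Step 5: the tensor power.}
Put $a_S=r^2p_S$ if $|S|=1$ and $a_S=D^2p_S$ otherwise. Then $\sum|a_S|\ge r^2|\kappa|\ge r^2D/2$. We claim that
$$F(t_1,\dots,t_k)=\sum a_Sf_S(t_1)\cdots f_S(t_k)$$
is bounded by $4$.

If some $t_i$ lies in $Y$, the terms with $|S|=1$ vanish and $|F|\le D^23^D/r\le1$. Otherwise, let $n$ be the number of the $t_i$ in the part $\Omega$, and let $\vp$ be the product of all the $t_i$ in $\{-1,1\}^N$. Then
$$F=r^{2-n}P_1(\vp)+D^{2-n}P_2(\vp).$$
There are three cases.
\begin{itemize}
\item If $n\le1$, then $\vp\in\Omega$ by \eqref{Om}, and \eqref{PP} gives $|F|\le2D/r+2D^4/r^3\le1$.
\item If $n=2$, then $F=P(\vp)$, so $|F|\le1$.
\item If $n\ge3$, then \eqref{PP} gives $|F|\le2D/r+3\le4$.
\end{itemize}
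This proves the claim. In terms of $(\varphi_S)$, the coefficients of $F$ are $a_S\|f_S\|_2^k$, and $\|f_S\|_2^k\ge1/e$. Hence $S_k(\varphi)\ge r^2D/(8e)$.
\end{proof}

\section{Irreducible representations}\label{s3}

\begin{thm}\label{C}
There is a numerical constant $A$ such that every irreducible unitary representation $\pi$ of a compact group, with character $\chi$, satisfies
$$S(\pi)\le A\|\chi\|_{\psi_2}^2.$$
Conversely, for any $C\ge2$ there are such representations, of arbitrarily large dimension, with $\|\chi\|_{\psi_2}\le C$ and $S(\pi)\ge C^2/6$.
\end{thm}

\begin{proof}[Proof of the second assertion]
Let $q$ be the largest odd integer with $q\le C^2/2$, so that $q\ge C^2/6$. For any $n$, let $U(n)^q\rtimes\Z_q$ act on $(\C^n)^q$, with $\Z_q$ shifting the $q$ blocks cyclically. This action is irreducible.

The character vanishes unless the shift is trivial, and then it equals $Z=\sum_1^q\tr u_i$. By Schur--Weyl duality $\E|\tr u_i|^{2k}\le k!$. The summands are independent and rotation invariant, so $\E|Z|^{2k}\le k!\,q^k$. Hence $\E\exp(|Z|^2/2q)\le2$, and $\|\chi\|_{\psi_2}\le\sqrt{2q}\le C$.

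Let $a$ be the unitary matrix that permutes the blocks by $i\mapsto2i$. For each shift, exactly one diagonal block of $a\pi(t)$ is nonzero. Thus $|\tr(a\pi(t))|\le n$, whereas $\tr|a|=qn$. So $S(\pi)\ge q$.
\end{proof}

We turn to the upper bound. Let $G\subset U(d)$ be the group generated by the range of $\pi$ and the scalars $\T$. It is a compact Lie group acting irreducibly on $V=\C^d$. Passing to $G$ changes neither $S(\pi)$ nor the distribution of $|\chi|$.

Let $K$ be the closed convex hull of $G$, and let $B$ be the unit ball of $M_d$ in the operator norm. By duality, $S(\pi)$ is the least $\alpha$ with $B\subset\alpha K$. Put
$$\nu=d^2/S(\pi).$$
The orthogonality relations give $\int|\tr(ag)|^2dg=\tr|a|^2/d\ge(\tr|a|/d)^2$. So $S(\pi)\le d$, that is,
\begin{equation}\label{nud}
\nu\ge d.
\end{equation}

For a set $X$ of matrices, let $h(X,\vp)$ be the logarithm of the least number of sets of diameter at most $\vp$, in operator norm, that cover $X$. We will use the following elementary facts without comment.
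\begin{itemize}
\item For sets of unitaries, $h(XY,\vp+\vp')\le h(X,\vp)+h(Y,\vp')$, and likewise for $X\otimes Y$.
\item For block diagonal sums, $h(X\oplus Y,\vp)\le h(X,\vp)+h(Y,\vp)$.
\item Passing to a subgroup of index $j$ lowers $h$ by at most $\log j$.
\item If $X$ lies in a ball of radius $L$ of a real subspace of dimension $n$, then $h(X,\vp)\le n\log(1+4L/\vp)$.
\end{itemize}
We will prove the following.

\begin{thm}\label{ent}
We have $h(G,1/2)\lesssim\nu$.
\end{thm}

\begin{proof}[Deduction of Theorem \ref{C}]
Some set of diameter at most $1/2$ has Haar measure at least $e^{-h}$, where $h=h(G,1/2)$. After a translation it lies in $\{\|g-1\|\le1/2\}$, where $|\chi|\ge d/2$. With $C=\|\chi\|_{\psi_2}$ this gives $e^{-h}\exp(d^2/4C^2)\le e$. Hence $d^2/C^2\lesssim1+h\lesssim\nu=d^2/S(\pi)$.
\end{proof}

The rest of this section gives lower bounds for $\nu$. The first is the usual averaging argument for spaces with enough symmetries. We write $\Tr$ for the trace of an operator on the $d^2$-dimensional space $M_d$.

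\begin{lem}\label{avg}
If $\Phi:M_d\to M_d$ is linear and $\Phi(B)\subset\lambda K$, then $|\Tr\Phi|\le\lambda\nu$.
\end{lem}

\begin{proof}
The map $b\mapsto\iint g^{-1}\Phi(gbg')g'^{-1}\,dg\,dg'$ sends $B$ into $\lambda K$ and has the same trace as $\Phi$. It commutes with the irreducible action of $G\times G$ on $M_d$, so it is $d^{-2}\Tr\Phi$ times the identity.
\end{proof}

\begin{lem}\label{bern}
If $X$ is in the Lie algebra of $G$ and $\|X\|\le1$, then $X\in K$.
\end{lem}

\begin{proof}
Let $\xi$ be a linear form with $|\xi|\le1$ on $G$. The function $t\mapsto\xi(e^{tX})$ is bounded by $1$ and has frequencies in $[-1,1]$. By Bernstein's inequality its derivative $\xi(X)$ at $0$ has modulus at most $1$. Apply the Hahn--Banach theorem.
\end{proof}

For alternating groups $\Alt(m)$ we need two known facts.
\begin{itemize}
\item[(a)] A compact Lie group has a finite subgroup that meets every connected component \cite[Ch.~6]{HM}.
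\item[(b)] If $p>2s+1$ is prime, a finite subgroup of $GL_s(\C)$ has a normal Abelian Sylow $p$-subgroup \cite{FT}. In particular, any two of its $p$-elements commute.
\end{itemize}

\begin{lem}\label{alt}
Let $G'$ be a closed subgroup of $G$, and let $m\ge7$ and $Q,s\ge1$. Suppose the action of $G'$ on $V$ extends to a unitary representation on $V'=V\oplus V_0$. Here $\dim V_0\le d$, and $V_0$ is a (possibly empty) orthogonal sum of invariant subspaces of dimension at most $s$. Suppose also that $V'$ is an orthogonal sum of $s$-dimensional subspaces $V_{c,i}$ $(c\le Q,\ i\le m)$ with
$$gV_{c,i}=V_{c,\sigma_c(g)i}\qquad(g\in G'),$$
where $(\sigma_1,\dots,\sigma_Q)$ maps $G'$ onto $\Alt(m)^Q$. Then
$$Q\log(m!)\lesssim\nu s^{-1/2}.$$
\end{lem}

\begin{proof}
Since $d\le Qms\le2d$, we have $Q\log(m!)\le(2d/s)\log m$. If $m<11s$, the result follows from \eqref{nud}. So assume $m\ge11s$. It suffices to prove
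\begin{equation}\label{altb}
\nu\gtrsim d\,m^{1/2}s^{-7/2}.
\end{equation}
Indeed, \eqref{altb} and \eqref{nud} give $\log m\lesssim\log(2s)+\nu/d\lesssim s^{1/2}\nu/d$.

\medskip\noindent\emph{Elements with small support.}
Choose a prime $p$ with $2s+1<p<4s+2$, and let $w=2p-1\le11s$. Fix $c$ and a $w$-tuple $\tau$ of distinct elements of $[m]$. Two $p$-cycles whose supports meet in one point have a $3$-cycle as commutator. So there are two $p$-cycles, supported in $\tau$, whose commutator sends $\tau_1$ to $\tau_2$.

By (a), a finite subgroup of $G'$ maps onto $\Alt(m)^Q$. In it we lift these two cycles, placed in the $c$-th factor, to $p$-elements $x$ and $y$. Let $z_{c,\tau}=[x,y]$. By (b), this element is the identity on every subspace of dimension at most $s$ that is invariant under $x$ and $y$. Hence it is the identity on $V_0$, and on every $V_{c',i}$ outside the set $\{V_{c,i}\mid i\in\tau\}$, which we call its support. It maps $V_{c,\tau_1}$ onto $V_{c,\tau_2}$.

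\medskip\noindent\emph{Combinations of these elements.}
Given scalars $t_{c,\tau}$, let $\Delta=\max_{c,i}\sum_{\tau\ni i}|t_{c,\tau}|$. We claim that
\begin{equation}\label{col}
\sum t_{c,\tau}(z_{c,\tau}-1)|_V\in8w\Delta K.
\end{equation}
Suppose first that the $t_{c,\tau}$ are nonnegative integers, and regard them as multiplicities. Each support meets at most $w(\Delta-1)$ others. A greedy colouring therefore splits the family into at most $w\Delta$ classes, each with pairwise disjoint supports. Within a class, $\sum(z-1)=\prod z-1$, and its restriction to $V$ lies in $2K$. So the sum lies in $2w\Delta K$. By scaling and continuity this holds for all nonnegative coefficients. Splitting complex coefficients into four parts gives \eqref{col}.

\medskip\noindent\emph{The map $\Phi$.}
Choose unit vectors $\xi_{c,i}\in V_{c,i}$. Let $M$ be the number of tuples with prescribed $\tau_1$ and $\tau_2$. Extend each $b\in M_d$ by $0$ on $V_0$, and put
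$$t_{c,\tau}(b)=M^{-1}\langle b\,\xi_{c,\tau_1},z_{c,\tau}\xi_{c,\tau_1}\rangle,\qquad\Phi(b)=\sum t_{c,\tau}(b)(z_{c,\tau}-1)|_V.$$
The operator $z_{c,\tau}-1$ vanishes on $V_0$, and $z_{c,\tau}\xi_{c,\tau_1}\perp\xi_{c,\tau_1}$. So each term contributes $M^{-1}$ to the trace, and $\Tr\Phi=Qm(m-1)$.

Let $b\in B$ and fix $c$. Let $\beta_{ij}$ be the norm of the projection of $b\xi_{c,i}$ on $V_{c,j}$. Then
$$|t_{c,\tau}(b)|\le M^{-1}\beta_{\tau_1\tau_2},\qquad\sum\nolimits_j\beta_{ij}^2\le1,\qquad\sum\nolimits_i\beta_{ij}^2\le s.$$
Fix $i$, and sum $|t_{c,\tau}(b)|$ over the tuples that have $i$ in a given position. For the first position the sum is at most $\sqrt m$, and for the second at most $\sqrt{ms}$. For each other position it is at most $(m-2)^{-1}\sum_{j,j'}\beta_{jj'}\le2\sqrt m$. Thus $\Delta\le2w\sqrt{ms}$, and $\Phi(B)\subset16w^2\sqrt{ms}\,K$ by \eqref{col}. Lemma \ref{avg} now gives $\nu\gtrsim Qm^{3/2}s^{-5/2}$, which implies \eqref{altb}.
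\end{proof}

\section{Primitive groups}\label{s4}

An irreducible group $H\subset U(W)$ is \emph{primitive} if it permutes the summands of no nontrivial orthogonal decomposition of $W$. By Clifford's theorem, each normal subgroup then acts isotypically, that is, by a multiple of one irreducible representation.

We call a subgroup of $U(n)$ \emph{natural} if it is conjugate to $SU(n)$, to $SO(n)$, to $Sp(n/2)$, or to $\Alt(n+1)$ acting on the vectors of $\C^{n+1}$ with sum zero. The next lemma says that all other simple groups are small compared with their degree. Its first part is the only place where the classification is used.

\begin{lem}\label{simple}
Let $S\subset U(n)$ be irreducible and not natural.
\begin{itemize}
\item[\rm(i)] If $S$ is a finite quasisimple group, then $\log|\Aut S|\lesssim n$.
\item[\rm(ii)] If $S$ is compact and connected, with simple Lie algebra, then $h(S,\vp)\lesssim n\log(2/\vp)$ for $0<\vp\le1$.
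\end{itemize}
\end{lem}

\begin{proof}
(i) The group $\Aut S$ embeds in the automorphism group of the simple quotient of $S$. We may ignore finitely many simple groups. For a group of Lie type of rank $l$ over $\mathbb F_q$ we have $\log|\Aut S|\lesssim l^2\log q$, while $\log n\gtrsim l\log q$ by the Landazuri--Seitz bounds \cite{LS}. For $\Alt(m)$ with $m$ large, every nontrivial irreducible projective representation other than the natural one has degree $n\gtrsim m^2$ \cite{Ra,Sc}, while $|\Aut S|\le m!$. By the classification there are no other cases.

(ii) Suppose first that $S$ has classical type and large rank $l$. By Weyl's dimension formula, the degree increases with each coordinate of the highest weight. The formula then shows that there are only two possibilities. Either $n\gtrsim l^3$, or $n\gtrsim l^2$ and the representation is a constituent of a tensor product of two representations, each the defining one or its dual. In the latter case $S$ is a $2$-Lipschitz image of the classical group, so $h(S,\vp)\lesssim l^2\log(2/\vp)$, as required.

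In all remaining cases, including those of bounded rank, $\dim S\lesssim n^{2/3}$. Every element of $S$ is conjugate to some $e^X$ with $X$ in the fundamental alcove, where all roots have modulus at most $2\pi$. Any two weights are joined by a chain of fewer than $n$ roots, and $\tr X=0$. Hence $\|X\|\le2\pi n$. The exponential map is $1$-Lipschitz on skew-Hermitian matrices, so
$$h(S,\vp)\le\dim S\cdot\log(1+8\pi n/\vp)\lesssim n\log(2/\vp).\qedhere$$
\end{proof}

We write $\cl N(S)$ for the normalizer of $S$ in $U(n)$, and $\bar S$ for the image of $S$ modulo scalars.

\begin{lem}\label{prim}
Let $H\subset U(W)$ be closed and primitive, with $\T\subset H$, and let $r=\dim W$. Then one of the following holds.
\begin{itemize}
\item[\rm(I)] $h(H,1/2)\lesssim r$.
\item[\rm(II)] $W=\C^n\otimes\C^{s_0}$ with $n\ge9$ and $s_0\le n/4$, and there is a natural group $S\subset U(n)$ such that $H\subset\cl N(S)\otimes U(s_0)$. Moreover, the image of $H$ in $\cl N(S)/\T$ contains $\bar S$.
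\end{itemize}
\end{lem}

\begin{proof}
The identity component of $H$ acts isotypically. So $W=W_1\otimes W_2$, and that component is $H_1\otimes1$ with $H_1$ irreducible on $W_1$. We have $H_1=\T\cdot(S_1\otimes\cdots\otimes S_a)$, where the $S_i$ are irreducible connected groups with simple Lie algebras.

Each element of $H$ can be written $h_1\otimes h_2$, with $h_1\in\cl N(H_1)$ and $\det h_2=1$. The elements $h_2$ form a group $H_2$, which is finite because $H$ has finitely many components. It is primitive because $H$ is. By Schur's lemma $\cl N(H_1)/H_1$ acts faithfully by outer automorphisms, so its order is at most $6^aa!$.

We use the standard facts on the generalized Fitting subgroup $F^*=FL_1\cdots L_b$ of $H_2$, where $F$ is the Fitting subgroup and the $L_i$ are the components \cite[\S31]{As}. Every Abelian normal subgroup of $H_2$ lies in the group $Z$ of scalars of $H_2$, and $|Z|\le r$. Consequently $F$ has class at most $2$ and $|F/Z|\le r^2$. Also, the centralizer of $F^*$ is $Z$. So $H_2/Z$ embeds in the group of automorphisms of $F^*$ fixing $Z$. As $F/Z$ has at most $2\log_2r$ generators, we obtain
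$$|H_2|\le r\cdot r^{6\log_2r}\cdot b!\cdot\prod|\Aut L_i|.$$

An irreducible constituent of $F^*$ is a tensor product of faithful irreducible representations of $F$ and of the $L_i$. Call the $S_i$ and the $L_i$ the \emph{factors}, and list their degrees as $n_1\ge n_2\ge\cdots\ge2$. The product of these degrees is at most $r$. Therefore $n_i\le r^{1/i}$ and $a+b\le\log_2r$.

Suppose some natural factor $S$ has degree $n\ge9$ with $n^2\ge4r$. It is the only factor of that degree, so $H$ normalizes it, and it acts isotypically on $W$. This gives (II).

Otherwise every natural factor has $n_i^2\lesssim r$. Put $D_i=\min(n_i^2,r)$. We apply Lemma \ref{simple} to the factors that are not natural, and trivial bounds to the others. If the $i$-th factor is finite, the logarithm of the order of its automorphism group is $\lesssim D_i$. If it is connected, its entropy at scale $2^{-i-2}$ is $\lesssim iD_i$. Covering $\T$ at scale $1/4$, we conclude that
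$$h(H,1/2)\lesssim\log^2(2r)+\sum_{i\le\log_2r}i\min(r^{2/i},r)\lesssim r.\qedhere$$
\end{proof}

\section{The entropy estimate}\label{s5}

We need two more known facts.
\begin{itemize}
\item[(c)] A primitive permutation group of degree $m$ that does not contain $\Alt(m)$ has order at most $4^m$ \cite{PS}.
\item[(d)] Let a subgroup of a finite product of non-Abelian simple groups project onto each factor. Then the factors can be partitioned into classes so that the subgroup is a product of diagonal subgroups, one for each class. Within a class, the coordinates determine each other through isomorphisms. This is Scott's lemma \cite{Sco}, which follows from Goursat's lemma by induction and does not require the groups to be finite.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{ent}]
Choose an orthogonal decomposition $V=W_1\oplus\cdots\oplus W_q$ permuted by $G$, with $q$ as large as possible. The group $G$ is transitive on the summands. The stabilizer of $W_1$ acts on $W_1$ as a primitive group $H$, of degree $r=d/q$.

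Choose a maximal chain $\cl D_0,\dots,\cl D_t$ of successively finer $G$-invariant partitions of the set of summands, from the one-part partition to the partition into singletons. We identify each part with the corresponding subspace of $V$. Let $q_i$ be the number of parts of $\cl D_i$, and let $G_i$ be the kernel of the action of $G$ on $\cl D_i$. Then $G_0=G$ and
\begin{equation}\label{split}
h(G,1/2)\le\sum\nolimits_{i=1}^t\log[G_{i-1}:G_i]+h(G_t,1/2).
\end{equation}
Note that $\sum q_i\le2d$, and that each part of $\cl D_i$ has dimension at least $2^{t-i}$.

\medskip\noindent\emph{Step 1: the indices.}
Fix $i$. Each part of $\cl D_{i-1}$ splits into $m=q_i/q_{i-1}$ parts of $\cl D_i$. By maximality of the chain, its stabilizer permutes these primitively. If $m\le6$, or if this primitive group does not contain $\Alt(m)$, then $[G_{i-1}:G_i]\le4^{q_i}$ by (c).

Suppose then that $m\ge7$ and that the group contains $\Alt(m)$. Since $G_{i-1}$ is normal in $G$, either it equals $G_i$, or it induces at least $\Alt(m)$ inside every part of $\cl D_{i-1}$. In the second case, let $G'$ be the subgroup of $G_{i-1}$ that induces only even permutations inside these parts. It is normal in $G$ and has index at most $2^{q_{i-1}}$ in $G_{i-1}$. Since $\Alt(m)$ is perfect, $G'$ still induces $\Alt(m)$ inside every part.

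By (d), the parts of $\cl D_{i-1}$ fall into $Q$ classes, and $G'/G_i\simeq\Alt(m)^Q$. The classes have equal size, because $G$ permutes them transitively. Every automorphism of $\Alt(m)$ is induced by a permutation. So we can number the $m$ subparts of each part in such a way that $G'$ acts by the same permutation throughout a class.

Let $V_{c,j}$ be the sum of the $j$-th subparts of the parts in class $c$. Its dimension $s$ is at least $2^{t-i}$. Lemma \ref{alt}, with $V_0=0$, gives $\log|G'/G_i|\lesssim\nu2^{-(t-i)/2}$. Thus in every case
$$\log[G_{i-1}:G_i]\lesssim q_i+\nu2^{-(t-i)/2}.$$
By \eqref{nud}, the sum in \eqref{split} is $\lesssim\nu$.

\medskip\noindent\emph{Step 2: the group $G_t$.}
This group is block diagonal, and it acts on each $W_j$ as a normal subgroup of a conjugate of $H$. In case (I) of Lemma \ref{prim} we get $h(G_t,1/2)\lesssim qr=d$, and we are done.

In case (II), transport the tensor decomposition of $W_1$ to each $W_j$ by elements of $G$. Note that
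\begin{equation}\label{small}
q\,h(U(s_0),1/4)\lesssim qs_0^2\le d.
\end{equation}
The group $\bar S$ is simple. Its centralizer in $\cl N(S)/\T$ is trivial, and its index there is at most $2$, since $n\ge9$. So the images of $G_t$ in the $q$ copies of $\cl N(S)/\T$ are either all trivial or all contain $\bar S$. If they are trivial, \eqref{small} ends the proof.

Otherwise, let $G'$ be the subgroup of $G_t$ whose $q$ images lie in $\bar S$. It has index at most $2^q$. As in Step 1, the indices $j$ fall into $Q$ classes of equal size $\lambda$, and $G'$ maps onto $\bar S^Q$. Every automorphism of $\bar S$ comes from conjugation by a unitary matrix, possibly composed with complex conjugation. (In the Lie case the automorphisms given by (d) are continuous, since their graphs are closed.) Hence each element of $G'$ has the form
\begin{equation}\label{form}
\bigoplus\nolimits_j\phi_j(x_{c(j)})\otimes u_j,\qquad x_c\in S,\quad u_j\in U(s_0).
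\end{equation}
Here $c(j)$ is the class of $j$, and $\phi_j$ is a fixed automorphism of $S$ that extends to a real linear isometry of $M_n$. We may take $\phi_j$ to be the identity for one index $j_c$ in each class. By \eqref{small},
$$h(G_t,1/2)\lesssim d+Q\,h(S,1/4).$$
It remains to show that $Q\,h(S,1/4)\lesssim\nu$.

\medskip\noindent\emph{Step 3: $S$ is alternating.}
Let $m=n+1$. After permuting coordinates in each copy of $\C^m$, we may assume that every $\phi_j$ is the identity. The expression \eqref{form} is unique, because $S$ contains no nontrivial scalar. So it defines a representation of $G'$ on
$$V'=\bigoplus\nolimits_j\C^m\otimes\C^{s_0}=V\oplus V_0,$$
where $V_0$ is a sum of $q$ invariant subspaces of dimension $s_0$. Let $V_{c,i}$ be the sum of the subspaces $e_i\otimes\C^{s_0}$ over the indices $j$ in class $c$. Lemma \ref{alt}, with $s=\lambda s_0$, gives $Q\,h(S,1/4)\le Q\log(m!)\lesssim\nu$.

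\medskip\noindent\emph{Step 4: $S$ is a classical group.}
Let $\fk s$ be its Lie algebra. The Lie algebra of $G'$ is reductive and maps onto $\fk s^Q$, so it contains an ideal $\fk n$ mapped isomorphically onto $\fk s^Q$. Since $\dim\fk s\ge n(n-1)/2>s_0^2$, the simple ideals of $\fk n$ map to zero in the Lie algebra of $U(s_0)$. Thus $\fk n$ is the range of the isometric map
$$\iota(X_1,\dots,X_Q)=\bigoplus\nolimits_j\phi_j(X_{c(j)})\otimes1,$$
where $\fk s^Q$ carries the maximum of the operator norms.

There is a real linear projection $P:M_n\to\fk s$, of norm at most $2$, that vanishes on Hermitian matrices. To define it, take the skew-Hermitian part, and then either remove the trace or average with the involution that defines $\fk s$. For $b\in M_d$, let $b_c$ be its compression to $\C^n\otimes e_1\subset W_{j_c}$, and put
$$\Psi(b)=\iota(Pb_1,\dots,Pb_Q),\qquad\Phi(b)=\Psi(b)-i\Psi(ib).$$
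Then $\Phi$ is a complex linear projection onto $\fk n+i\fk n$, so $\Tr\Phi=Q\dim\fk s$. Lemma \ref{bern} gives $\Phi(B)\subset4K$. By Lemma \ref{avg},
$$Q\,h(S,1/4)\lesssim Qn^2\lesssim Q\dim\fk s\le4\nu.$$
This completes the proof of Theorem \ref{ent}, and hence of Theorem \ref{C}.
\end{proof}

\begin{rem}
If the entries of $d^{1/2}\pi$ form a $C$-subGaussian system, then $\|\chi\|_{\psi_2}\le C$. So for $\varphi=d^{1/2}\pi$ the matrix inequality \cite[(0.6)]{Pi} holds with a loss of $O(C^2)$. Corollary \ref{mat} shows that this fails for general bounded random matrices.
\end{rem}

\begin{rem}[What remains open]\label{open}
In \eqref{U1} the optimal order lies between $C^2\sqrt{\log C}$ and $C^2\log C$, and we do not know where. Nor do our examples decide whether any logarithm is needed for sets of characters of Abelian groups. The square is needed there, by the address function. Indeed, let $\omega=e^{2\pi i/q}$, and consider the characters $\gamma_{x,y}(a,z)=\omega^{xa}z_y$ of $\Z_q\times\T^{\Z_q}$, for $x,y\in\Z_q$. Conditioning on $a$ shows that they are $O(\sqrt q)$-subGaussian, hence randomly Sidon with constant $O(\sqrt q)$ by \cite[Lemma~1.4]{Pi}. On the other hand $\sum\omega^{xy}\gamma_{x,y}=qz_{-a}$, so $S_k\ge q$ for every $k$.
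\end{rem}

\begin{thebibliography}{99}

\bibitem{An} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955), 170--176.

\bibitem{As} M. Aschbacher, \emph{Finite group theory}, 2nd ed., Cambridge Univ. Press, 2000.

\bibitem{Bo} J. Bourgain, On martingales transforms in finite dimensional lattices with an appendix on the $K$-convexity constant, Math. Nachr. 119 (1984), 41--53.

\bibitem{BL} J. Bourgain and M. Lewko, Sidonicity and variants of Kaczmarz's problem, Ann. Inst. Fourier 67 (2017), 1321--1352.

\bibitem{BP} E. Breuillard and G. Pisier, Random unitaries, amenable linear groups and Jordan's theorem, arXiv preprint, 2017.

\bibitem{CLL} E. Carlen, E. H. Lieb and M. Loss, An inequality of Hadamard type for permanents, Methods Appl. Anal. 13 (2006), 1--18.

\bibitem{Co} M. J. Collins, On Jordan's theorem for complex linear groups, J. Group Theory 10 (2007), 411--423.

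\bibitem{Dr} S. W. Drury, Sur les ensembles de Sidon, C. R. Acad. Sci. Paris S\'er. A 271 (1970), 162--163.

\bibitem{FT} W. Feit and J. G. Thompson, Groups which have a faithful representation of degree less than $(p-1)/2$, Pacific J. Math. 11 (1961), 1257--1262.

\bibitem{HM} K. H. Hofmann and S. A. Morris, \emph{The structure of compact groups}, de Gruyter, 1998.

\bibitem{LS} V. Landazuri and G. M. Seitz, On the minimal degrees of projective representations of the finite Chevalley groups, J. Algebra 32 (1974), 418--443.

\bibitem{Me} J.-F. M\'ela, Mesures $\vp$-idempotentes de norme born\'ee, Studia Math. 72 (1982), 131--149.

\bibitem{P78} G. Pisier, Ensembles de Sidon et processus gaussiens, C. R. Acad. Sci. Paris S\'er. A 286 (1978), 671--674.

\bibitem{Pi} G. Pisier, On uniformly bounded orthonormal Sidon systems, Math. Res. Lett. 24 (2017), 893--932. Numbering refers to arXiv:1602.02430.

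\bibitem{P18} G. Pisier, A note on Sidon sets in bounded orthonormal systems, J. Fourier Anal. Appl. (2018); arXiv:1704.02969.

\bibitem{PS} C. E. Praeger and J. Saxl, On the orders of primitive permutation groups, Bull. London Math. Soc. 12 (1980), 303--307.

\bibitem{Ra} R. Rasala, On the minimal degrees of characters of $S_n$, J. Algebra 45 (1977), 132--181.

\bibitem{Ri} D. Rider, Randomly continuous functions and Sidon sets, Duke Math. J. 42 (1975), 759--764.

\bibitem{Sa} S. Sanyal, Fourier sparsity and dimension, Theory of Computing 15 (2019), article 11.

\bibitem{Sc} I. Schur, \"Uber die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen, J. Reine Angew. Math. 139 (1911), 155--250.

\bibitem{Sco} L. L. Scott, Representations in characteristic $p$, Proc. Sympos. Pure Math. 37 (1980), 319--331.

\bibitem{Si} Z. \v Sid\'ak, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967), 626--633.

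\end{thebibliography}

\end{document}
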